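# A short proof of the full rank theorem for extreme learning machines with sigmoidal activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Zhu and Wang proved that, for any bounded sigmoidal activation function and any $N$ distinct inputs, $N$ hidden nodes can be chosen so that the hidden layer output matrix is nonsingular. This paper deduces their theorem from one identity and the definition of the determinant. Each hidden node takes a multiple of its own sample as its input weight, so the samples are neither projected onto a line nor sorted. For the logistic function, the same identity gives all weights and biases in closed form.

**Keywords** Feedforward neural networks · Extreme learning machine · Sigmoidal function · Exact interpolation

## 1 Introduction

Single-hidden layer feedforward neural networks (SLFNs) are used both to approximate functions and to fit finite data. Their density was established by Cybenko [1] and Funahashi [2]. Exact fitting was studied by Sontag [3], Ito [4], Huang and Babri [5], Pinkus [6], and Llanas and Sainz [7], among others. It is now classical that $N$ hidden nodes can fit $N$ distinct samples.

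The extreme learning machine (ELM) of Huang et al. [8] fixes the hidden nodes first and then solves a linear least-squares problem, so the rank of its hidden layer output matrix matters. Continuing the work of Wang et al. [9], Chen, Zhu and Wang [10, Theorem 2.1] constructed hidden nodes of full rank for every bounded sigmoidal function, continuous or not. They build an order-preserving projection onto a line, take differences of rows, and check diagonal dominance case by case.

The shortest earlier argument known to us also projects the samples onto a line and sorts them. It then enlarges the weights until the matrix is nearly triangular; see [5] and Nguyen and Hein [11, 12]. Projection and sorting are likewise used for rectified activations by Cooper [13] and for threshold activations by Chen et al. [14]. The proof below needs neither step.

Its ingredients have precedents. Holding the diagonal at a nonzero value while the other terms of the determinant tend to zero is the device of [11, 12]. Zhu et al. [15] tested multiples of the samples as ELM input weights, with random biases. Ghosal et al. [16] used a related geometric idea, separating a sample from samples of no greater norm, to obtain linear separability. Identity (4) below is the standard reason why the identity map is cyclically monotone in the sense of Rockafellar [17]. The contribution here is to combine this identity with the weights (5), a combination we have not found in earlier work.

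Section 2 contains the complete proof. Section 3 makes the weights explicit and states the resulting algorithm. Section 4 compares the proofs and gives an example, and Sect. 5 concludes.

## 2 Theoretical deductions of the full rank theorem

Let $(X_i,t_i)\in\mathbb R^d\times\mathbb R$, $i=1,\ldots,n$, be samples, where $d\ge1$, and let $\|\cdot\|$ be the Euclidean norm. An SLFN with $N$ hidden nodes computes

$$G_N(X)=\sum_{j=1}^N\beta_j\,\sigma(W_j\cdot X+b_j),\qquad W_j\in\mathbb R^d,\quad b_j,\beta_j\in\mathbb R. \tag{1}$$

It fits the samples exactly when $H\beta=T$, where $T=(t_1,\ldots,t_n)^T$ and

$$H=\big(\sigma(W_j\cdot X_i+b_j)\big)_{1\le i\le n,\ 1\le j\le N} \tag{2}$$

is the hidden layer output matrix. A function $\sigma:\mathbb R\to\mathbb R$ is *sigmoidal* if

$$\lim_{x\to-\infty}\sigma(x)=0,\qquad \lim_{x\to+\infty}\sigma(x)=1. \tag{3}$$

Neither continuity nor monotonicity is assumed.

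**Lemma 2.1** *If $X_1,\ldots,X_N\in\mathbb R^d$ are distinct and $\pi$ is a permutation of $\{1,\ldots,N\}$ other than the identity, then*

$$\sum_{j=1}^N X_j\cdot(X_{\pi(j)}-X_j)=-\frac12\sum_{j=1}^N\|X_{\pi(j)}-X_j\|^2<0. \tag{4}$$

*Proof* Expand the squares and use $\sum_j\|X_{\pi(j)}\|^2=\sum_j\|X_j\|^2$. The inequality is strict because $X_{\pi(j)}\ne X_j$ for some $j$. □

**Theorem 2.1** *Let $\sigma$ be a bounded sigmoidal function and let $X_1,\ldots,X_N\in\mathbb R^d$ be distinct. Then there are $W_j\in\mathbb R^d$ and $b_j\in\mathbb R$ for which the $N\times N$ matrix $H$ is nonsingular.*

*Proof* By (3), we can fix $a$ with $\sigma(a)\neq0$. For $\lambda>0$, take

$$W_j=\lambda X_j,\qquad b_j=a-\lambda\|X_j\|^2,\qquad j=1,\ldots,N. \tag{5}$$

Then

$$\det H=\sum_{\pi}\operatorname{sgn}(\pi)\prod_{j=1}^N\sigma\big(a+\lambda X_j\cdot(X_{\pi(j)}-X_j)\big). \tag{6}$$

The identity permutation contributes $\sigma(a)^N$. For any other $\pi$, (4) shows that $X_j\cdot(X_{\pi(j)}-X_j)<0$ for some $j$. As $\lambda\to+\infty$, the corresponding factor tends to $0$ and the other factors stay bounded. Hence $\det H\to\sigma(a)^N\ne0$, and $H$ is nonsingular for all large $\lambda$. □

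*Remark 1* Theorem 2.1 of [10] is this statement for samples listed in strictly increasing lexicographic order, read from the last coordinate. Such samples are distinct, so that theorem is proved in full. Moreover, the limit at $+\infty$ was used only to find $a$. The proof therefore applies to every bounded $\sigma\not\equiv0$ that tends to $0$ at $-\infty$.

The rectangular case follows at once.

**Corollary 2.1** *Let $\sigma$ be a bounded sigmoidal function, let $X_1,\ldots,X_n\in\mathbb R^d$ be distinct, and let $N\ge1$. Then the weights and biases can be chosen so that the $n\times N$ matrix $H$ has rank $\min\{n,N\}$.*

*Proof* Put $m=\min\{n,N\}$. Choose the first $m$ nodes by applying Theorem 2.1 to $X_1,\ldots,X_m$, and choose any other nodes arbitrarily. The leading $m\times m$ block of $H$ is then nonsingular. □

*Remark 2* Thus $H$ has full column rank if $N\le n$ and full row rank if $N\ge n$. Corollary 2.1 of [10] asserts full column rank for $N>n$. That inequality is evidently a misprint, since the rank cannot exceed $n$.

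## 3 An explicit ELM using sigmoidal activation function

Theorem 2.1 needs nothing further, but an algorithm needs a definite value of $\lambda$. Identity (4) supplies this too. Let $N\ge2$ and

$$q=\min_{1\le i<j\le N}\|X_i-X_j\|>0. \tag{7}$$

If $\pi$ moves exactly $k\ge2$ indices, then (4) gives

$$\sum_{j:\,\pi(j)\ne j}X_j\cdot(X_{\pi(j)}-X_j)\le-\frac{kq^2}{2}. \tag{8}$$

**Theorem 3.1** *In the setting of Theorem 2.1, with $N\ge2$ and $\sigma(a)\ne0$, the choice (5) makes $H$ nonsingular in each of the following cases.*

(i) *$\lambda\ge 2A/q^2$, where $M=\sup|\sigma|$ and $A>0$ is so large that*

$$|\sigma(x)|\le\frac{|\sigma(a)|^N}{N!\,M^{N-1}}\qquad\text{for all }x\le a-A. \tag{9}$$

(ii) *$\sigma(x)=1/(1+e^{-x})$, $a=0$ and $\lambda\ge2\ln(4N)/q^2$. In this case $\det H>2^{-N-1}$.*

*Proof* (i) Let $\pi$ differ from the identity. One of the $k$ summands in (8) is at most $-q^2/2$, so (9) applies to the corresponding factor in (6). The term of $\pi$ thus has modulus at most $|\sigma(a)|^N/N!$. There are $N!-1$ such terms, so they cannot cancel $\sigma(a)^N$.

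(ii) Here $\sigma(0)=1/2$ and $0<\sigma(x)\le e^x$. By (8), the term of a permutation moving exactly $k$ indices has modulus at most

$$2^{-(N-k)}e^{-\lambda kq^2/2}\le2^{-N}(2N)^{-k}. \tag{10}$$

There are at most $\binom Nk k!\le N^k$ such permutations. Therefore

$$\big|\det H-2^{-N}\big|\le2^{-N}\sum_{k=2}^N2^{-k}<2^{-N-1}, \tag{11}$$

which proves the claim. □

**Algorithm:** The input is a training set $\{(X_i,t_i)\}_{i=1}^n$ with distinct $X_i$, and a number of hidden nodes $2\le N\le n$. The activation function is $\sigma(x)=1/(1+e^{-x})$.

*Step 1:* Compute $q$ from the first $N$ samples by (7), and set

$$\lambda=\frac{2\ln(4N)}{q^2},\qquad W_j=\lambda X_j,\qquad b_j=-\lambda\|X_j\|^2,\qquad j=1,\ldots,N. \tag{12}$$

*Step 2:* Form $H$ by (2) and return $\beta=(H^TH)^{-1}H^TT$.

By Theorem 3.1(ii), the first $N$ rows of $H$ are linearly independent. Hence $H^TH$ is invertible and $\beta$ is the unique least-squares solution.

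## 4 Comparison results

### 4.1 Comparison with earlier proofs

For a fair comparison, we reduce the projection argument of [5, 11, 12] to what Theorem 2.1 requires. One first shows that the hyperplanes $(X_i-X_j)^\perp$, $i\neq j$, do not cover $\mathbb R^d$, and picks $W$ outside them. One then renumbers the samples so that $W\cdot X_1<\cdots<W\cdot X_N$. With $W_j=\lambda W$ and $b_j=a-\lambda W\cdot X_j$, the entries above the diagonal tend to $0$. Finally, every permutation other than the identity uses such an entry, so $\det H\to\sigma(a)^N$.

The present proof shares only the final limit with this argument. Identity (4) replaces the existence of $W$, the renumbering and the triangular structure together. Table 1 lists the steps of the three proofs.

**Table 1** Steps in three proofs of Theorem 2.1

| Step | Proof in [10] | Projection argument | Section 2 |
|---|---|---|---|
| Separating direction | Built from coordinate estimates | Chosen outside $\binom N2$ hyperplanes | Not needed |
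| Ordering of samples | Lexicographic | Along the direction | Not needed |
| Data defining node $j$, apart from common scalars | Direction and two consecutive samples | Direction and $X_j$ | $X_j$ alone |
| Nonsingularity | Row differences, case estimates, diagonal dominance | Triangular structure and a limit | Identity (4) and a limit |

The construction in [10] has two features outside the statement of its theorem that (5) does not share. Its weight vectors are all parallel. For a general sigmoidal function, it also needs a tail error of only $1/(4N)$, whereas (9) can demand a much smaller one.

### 4.2 An example: the vertices of the unit square

Take the inputs $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ of the XOR problem. Then $N=4$ and $q=1$, and (12) gives $\lambda=\ln256$. With $\varepsilon=1/257$ and $\eta=1/65537$,

$$H=\begin{pmatrix}
1/2&\varepsilon&\varepsilon&\eta\\
1/2&1/2&\varepsilon&\varepsilon\\
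1/2&\varepsilon&1/2&\varepsilon\\
1/2&1/2&1/2&1/2
\end{pmatrix},\qquad
\det H=\tfrac12\big(\tfrac12-\varepsilon\big)^2\big(\tfrac12-2\varepsilon+\eta\big)\approx0.0606. \tag{13}$$

This is close to the limit $1/16$ and above the guaranteed bound $1/32$.

## 5 Conclusions

The full rank theorem of [10] follows by taking $W_j=\lambda X_j$ and $b_j=a-\lambda\|X_j\|^2$. A sum of squares then shows that every term of the determinant except the diagonal one tends to zero. The proof covers all bounded sigmoidal functions, all dimensions and all sets of distinct inputs, and it uses no earlier result on neural networks.

For the logistic function, $\lambda=2\ln(4N)/q^2$ suffices. These results concern rank in exact arithmetic. No simulations were run, and no claim is made about numerical conditioning or generalization.

## References

1. Cybenko G (1989) Approximation by superpositions of a sigmoidal function. Math Control Signals Syst 2:303–314
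2. Funahashi KI (1989) On the approximate realization of continuous mappings by neural networks. Neural Netw 2:183–192
3. Sontag ED (1992) Feedforward nets for interpolation and classification. J Comput Syst Sci 45:20–48
4. Ito Y (1996) Nonlinearity creates linear independence. Adv Comput Math 5:189–203
5. Huang GB, Babri HA (1998) Upper bounds on the number of hidden neurons in feedforward networks with arbitrary bounded nonlinear activation functions. IEEE Trans Neural Netw 9:224–229
6. Pinkus A (1999) Approximation theory of the MLP model in neural networks. Acta Numer 8:143–195
7. Llanas B, Sainz FJ (2006) Constructive approximate interpolation by neural networks. J Comput Appl Math 188:283–308
8. Huang GB, Zhu QY, Siew CK (2006) Extreme learning machine: theory and applications. Neurocomputing 70:489–501
9. Wang YG, Cao FL, Yuan YB (2011) A study on effectiveness of extreme learning machine. Neurocomputing 74:2483–2490
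10. Chen ZX, Zhu HY, Wang YG (2013) A modified extreme learning machine with sigmoidal activation functions. Neural Comput Applic 22:541–550
11. Nguyen Q, Hein M (2017) The loss surface of deep and wide neural networks. In: Proceedings of the 34th international conference on machine learning
12. Nguyen Q, Hein M (2018) Optimization landscape and expressivity of deep CNNs. In: Proceedings of the 35th international conference on machine learning. arXiv:1710.10928
13. Cooper Y (2018) The loss landscape of overparameterized neural networks. arXiv:1804.10200
14. Chen Y, Li A, Kim J, Lavaei J (2026) Structural correspondence and universal approximation in diagonal plus low-rank neural networks. arXiv:2605.05659
15. Zhu W, Miao J, Qing L (2015) Constrained extreme learning machines: a study on classification cases. arXiv:1501.06115
16. Ghosal P, Mahankali S, Sun Y (2022) Randomly initialized one-layer neural networks make data linearly separable. arXiv:2205.11716
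17. Rockafellar RT (1966) Characterization of the subdifferentials of convex functions. Pac J Math 17:497–510
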